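# The Optimal Cost of Level-set Approximation for Noisy Sobolev Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of approximating the zero level set of a Lipschitz function $f\in W^{\alpha,p}$ in $d$ dimensions, when a point evaluation of cost $M$ has error $\mathcal O(M^{-\beta})$. Croci, Haji-Ali and Powell obtained accuracy $\varepsilon$ at expected cost $\varepsilon^{-\frac{p+1}{p}(\frac1\beta+\frac{d-1}{\alpha})}$. We show that the optimal exponent is
$$\frac1\beta+\max\Big\{\frac{d-1}{\alpha-1/p},\ \frac{d(p+1)}{\alpha p}-1\Big\},$$
which is strictly smaller for all $1\le p<\infty$ and $\alpha>1+1/p$. Our upper and lower bounds agree up to constants, except in borderline cases, where they agree up to logarithms. The algorithm needs neither independent nor unbiased evaluations. We also find the optimal exponent for deterministic algorithms, which is larger exactly when $\alpha p<d$.

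## 1 Introduction

This paper studies the cost of locating the set
$$\mathcal L_0:=\{x\in D: f(x)=0\},\qquad D=[0,1]^d,$$
from expensive, noisy point values of $f$. A typical example is the boundary of a failure region, where each value of $f$ comes from a Monte Carlo simulation. Writing $\mu$ for Lebesgue measure, we measure the error of a surrogate $\hat f$ by the expected misclassified volume
$$E(D):=\mathbb E\,\mu\big(\{f\le0\}\,\triangle\,\{\hat f\le 0\}\big).\tag{1.1}$$

Croci, Haji-Ali and Powell [1, 2] consider Lipschitz functions $f\in W^{\alpha,p}$, with $\alpha>1+1/p$ and $\mu\{|f|\le a\}\lesssim a$, and noise controlled in $L^p$. Their adaptive algorithm achieves $E(D)\lesssim\varepsilon$ with expected work
$$\mathbb E[W]\lesssim\varepsilon^{-\frac{p+1}{p}\left(\frac1\beta+\frac{d-1}{\alpha}\right)}.\tag{1.2}$$
We replace this exponent by $1/\beta+\kappa$, where
$$\kappa:=\max\Big\{\frac{d-1}{\alpha-1/p},\ \frac{d(p+1)}{\alpha p}-1\Big\}.\tag{1.3}$$
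The first entry minus the second equals $\frac{(\alpha p-d)(\alpha p-p-1)}{\alpha p(\alpha p-1)}$. Hence the first entry is the maximum when $\alpha p\ge d$, and the second when $\alpha p\le d$. Both are strictly smaller than $\frac{(p+1)(d-1)}{\alpha p}$ for $d\ge2$. In dimension one the gain comes from the noise term alone.

Our contributions are:

- an algorithm with cost exponent $1/\beta+\kappa$, under any moment bound on the noise (Theorem 3.6);
- a matching lower bound for all randomized adaptive algorithms (Theorem 4.1);
- a proof that our algorithm needs Sobolev smoothness only near $\mathcal L_0$, a property conjectured in [2] for the scheme given there (Corollary 3.7);
- the optimal exponent for deterministic algorithms (Theorem 4.3).

The closest work besides [1, 2] concerns active learning [3, 4, 5]. For $\alpha$-Hölder functions and Bernoulli noise, the method of Locatelli, Carpentier and Kpotufe [5] costs $\varepsilon^{-2-(d-1)/\alpha}$ up to logarithms. It applies to our class after $\alpha$ is replaced by $\max\{1,\alpha-d/p\}$. For $\alpha=p=2$ and $\beta=1/2$ the exponents compare as follows.

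| $d$ | [1, 2] | [5], by embedding | This paper (optimal) |
|---|---|---|---|
| 2 | 15/4 | 3 | 8/3 |
| 3 | 9/2 | 4 | 10/3 |
| 6 | 27/4 | 7 | 11/2 |

Guarantees that hold at every point are studied in [6] for noise-free Hölder functions and in [7] for Matérn spaces. Those rates are also governed by Hölder regularity.

We take the cell-wise framework and the form of the coarse-level test from [1], and randomly shifted interpolation from Heinrich [8]. The main new ingredient is the fine-level test, which compares the volume that a perturbation could misclassify with the Sobolev energy it would require. Testing a measure on all subcubes is an idea from the theory of trace inequalities [9]. Our lower bounds use Assouad's method [10], and the first of our two constructions adapts the boundary perturbations of [3, 5].

Section 2 gives the assumptions and the algorithm. Section 3 bounds its error and work, Section 4 proves optimality, and Section 5 concludes.

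## 2 Problem Setup and Algorithm Overview

We write $|\cdot|_{W^{\alpha,p}}$ for the top-order Sobolev seminorm, of Slobodeckij type when $\alpha\notin\mathbb N$.

**Assumption 2.1.** Let $1\le p<\infty$ and $\alpha>1+1/p$. The function $f\in W^{\alpha,p}(D)$ is $K$-Lipschitz, $|f|_{W^{\alpha,p}(D)}\le B$, and
$$\mu\{x\in D:|f(x)|\le a\}\le\rho a\qquad\text{for all }a>0.\tag{2.1}$$
We denote this class by $\mathcal F(K,B,\rho)$.

Requiring (2.1) only for small $a$, as in [1], is equivalent after enlarging $\rho$.

**Assumption 2.2.** Let $1\le q<\infty$ and $\beta,\sigma>0$. A call at $x$ with budget $M\ge1$ costs $M$. It returns a value $\tilde f_M(x,\omega)$, measurable in $(x,\omega)$, such that
$$\mathbb E\big[|\tilde f_M(x)-f(x)|^q\big]^{1/q}\le\sigma M^{-\beta}.$$
We also allow $\beta=\infty$, meaning exact evaluation at unit cost.

The setting of [1, 2] is $q=p$. As there, the work $W$ is the sum of the budgets of all calls, and arithmetic on the surrogate is not charged. Constants in $\lesssim$ depend only on $d$ and the parameters in the two assumptions.

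**Remark 2.3.** The closure of a bounded smooth domain is a finite union of smooth diffeomorphic images of the cube. The assumptions pull back to each cube with new constants, and errors and costs add. Our upper bounds therefore extend to such domains.

### 2.1 Local Approximation

Let $U_\ell$ be the tessellation of $D$ into dyadic cubes of side $h_\ell=2^{-\ell}$. We ignore cell boundaries, which are null sets. Let $\mathbb P_k$ be the polynomials of total degree at most $k=\lceil\alpha\rceil-1$, and let $N=\dim\mathbb P_k$.

Fix points $z_1,\dots,z_N\in[0,\frac12]^d$ that are unisolvent for $\mathbb P_k$, and draw $Y$ uniformly from $[0,\frac12]^d$. The nodes of a cell $\square=x_\square+h_\ell[0,1]^d$ are
$$x_i^\square=x_\square+h_\ell(z_i+Y).$$
Let $I^\square$ denote interpolation in $\mathbb P_k$ at these nodes.

We attach a copy of $\omega$ in advance to each cell and node index. These copies are jointly independent of $Y$, but may be coupled with each other in any way. This covers both independent simulations and common random numbers. Given budgets $M_\ell$, define for every $\square\in U_\ell$, whether or not the algorithm visits it,
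$$\hat f^\square:=I^\square\tilde f_{M_\ell},\qquad \xi_\square:=\|\hat f^\square-I^\square f\|_{L^\infty(\square)}.$$
Let $f_\ell$ and $\hat f_\ell$ be the functions equal to $I^\square f$ and $\hat f^\square$, respectively, on each $\square\in U_\ell$.

**Proposition 2.4.** For all $\ell\ge0$:

(a) $\|f-f_\ell\|_{L^\infty(D)}\le C_1h_\ell$ for every $Y$, with $C_1\lesssim1$;

(b) $\mathbb E\|f-f_\ell\|_{L^p(D)}^p\lesssim h_\ell^{\alpha p}$;

(c) $\mathbb E[\xi_\square^q]^{1/q}\lesssim M_\ell^{-\beta}$ for all $\square\in U_\ell$.

*Proof.* The Lagrange basis at the shifted nodes is a translate of the unshifted basis. Hence, uniformly in $Y$,
$$\|I^\square g\|_{L^\infty(\square)}\lesssim\sum_i|g(x_i^\square)|.\tag{2.2}$$
Taking $g=f-f(x_\square)$ gives (a). Taking $g=\tilde f_{M_\ell}-f$ and conditioning on $Y$ gives (c).

The Bramble–Hilbert lemma, for integer or fractional order [11], gives a deterministic $\pi\in\mathbb P_k$ with $\|f-\pi\|_{L^p(\square)}\lesssim h_\ell^\alpha|f|_{W^{\alpha,p}(\square)}$. Each node has density at most $2^dh_\ell^{-d}$ on $\square$, so (2.2) yields
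$$\mathbb E\|I^\square(f-\pi)\|_{L^p(\square)}^p\lesssim h_\ell^d\sum_i\mathbb E|(f-\pi)(x_i^\square)|^p\lesssim\|f-\pi\|^p_{L^p(\square)}.$$
Since $I^\square\pi=\pi$ and $\sum_{\square\in U_\ell}|f|^p_{W^{\alpha,p}(\square)}\le B^p$, (b) follows. ∎

### 2.2 The Adaptive Algorithm

Given $\varepsilon\in(0,\frac12]$, let $J$ and $L$ be the smallest integers such that
$$h_J^{\alpha-1/p}\le\varepsilon,\qquad h_L^{\alpha p}\le\varepsilon^{p+1}.\tag{2.3}$$
Because $\alpha>1+1/p$, we have $1\le J\le L$, and $\varepsilon\le h_\ell$ for $\ell<J$. Moreover,
$$h_J^{1-d}+\varepsilon h_L^{-d}\lesssim\varepsilon^{-\kappa}.\tag{2.4}$$

Put $\lambda=1$ if $q>1$, and $\lambda=\log_2(1/\varepsilon)$ if $q=1$. For $0\le\ell\le L$ define
$$w_\ell:=\tfrac15\big(1+\min\{|\ell-J|,L-\ell\}\big)^{-2},\qquad M_\ell:=\Big(\frac{\lambda}{\varepsilon w_\ell}\Big)^{1/\beta}.$$
The minimum takes each value at most three times, so $\sum_\ell w_\ell\le\pi^2/10<1$.

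Let $\mathcal T=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ and
$$m_j(t):=\varepsilon\,w_j^{p+1}\,t^p\,h_j^{d-\alpha p}.$$
For $\square\in U_\ell$ with $J\le\ell<L$, our decision variable is
$$\hat\delta^\square:=\max_{\ell<j\le L}\ \max_{R\in U_j,\,R\subset\square}\ \max_{t\in\mathcal T}\ \frac{\mu\{x\in R:|\hat f^\square(x)|\le t\}}{m_j(t)}.\tag{2.5}$$
The maximum is attained, since the ratio tends to zero as $t\to\infty$. It depends only on the known polynomial $\hat f^\square$, so it requires no further calls.

To interpret (2.5), consider an undetected bump of height $t$ on $R$. It uses about $t^ph_j^{d-\alpha p}$ of the energy $|f|^p_{W^{\alpha,p}}$, and it can change the sign only on the set in the numerator. Thus $\hat\delta^\square\le1$ says that no bump misclassifies more than about $\varepsilon$ of volume per unit of energy.

**Algorithm 1.** Draw $Y$ and visit the cell $D\in U_0$. On visiting $\square\in U_\ell$:

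1. Call the estimator at the $N$ nodes with budget $M_\ell$, and form $\hat f^\square$.
2. Refine $\square$, that is, visit its $2^d$ children, if
$$\Big(\ell<J\ \text{ and }\ \min_\square|\hat f^\square|\le h_\ell/w_\ell\Big)\quad\text{or}\quad\Big(J\le\ell<L\ \text{ and }\ \hat\delta^\square>1\Big).\tag{2.6}$$
3. Otherwise accept $\square$ and set $\hat f=\hat f^\square$ on it.

Return $\hat f$ and its zero level set.

The algorithm does not use $K$, $B$, $\rho$ or $\sigma$.

## 3 Complexity Analysis

Section 3.1 proves a local inequality for the decision variable. We use it to bound the error in Section 3.2 and the number of refined cells in Section 3.3. Section 3.4 combines these bounds.

### 3.1 The Refinement Criterion

Define the exceptional sets
$$X_\ell:=\bigcup_{\square\in U_\ell}\{x\in\square:|f(x)|\le2\xi_\square\},\qquad G:=\{|f-f_L|>\varepsilon\}.$$
Outside $X_\ell$ we have $|\hat f_\ell-f_\ell|\le|f|/2$, and therefore
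$$|f|\le2|\hat f_\ell|+2|f-f_\ell|\qquad\text{on }D\setminus X_\ell.\tag{3.1}$$
At a point misclassified by $\hat f_\ell$ we have $|f-\hat f_\ell|=|f|+|\hat f_\ell|$. Hence
$$\tfrac12|f|+|\hat f_\ell|\le|f-f_\ell|\qquad\text{at points of }D\setminus X_\ell\text{ misclassified by }\hat f_\ell.\tag{3.2}$$

For $R\in U_j$ with $j\ge1$, let $\Delta_R:=\|f_j-f_{j-1}\|_{L^\infty(R)}$. The discrete energy of $\square\in U_\ell$ is
$$\Gamma_\square:=\sum_{j=\ell+1}^Lw_jh_j^{d-\alpha p}\sum_{R\in U_j,\,R\subset\square}\Delta_R^p.$$
For every realization and every family $\mathcal Q$ of non-overlapping cells,
$$\sum_{\square\in\mathcal Q}\Gamma_\square\le\Gamma_D.\tag{3.3}$$
In particular, $\mathcal Q$ may depend on $Y$ and on the noise.

**Lemma 3.1.** We have $\mathbb E\mu(X_\ell)\lesssim\varepsilon w_\ell$, $\ \mathbb E\mu(G)\lesssim\varepsilon$, and $\mathbb E\Gamma_D\lesssim1$.

*Proof.* If $\beta=\infty$, then $X_\ell$ is null by (2.1). Otherwise put $\eta=M_\ell^{-\beta}=\varepsilon w_\ell/\lambda$. Proposition 2.4(c), Markov's inequality, the layer-cake formula and (2.1) give
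$$\mathbb E\mu(X_\ell)\le\int_D\min\{1,(C\eta/|f|)^q\}\,dx\le\int_0^1\min\{1,C\rho\eta s^{-1/q}\}\,ds.$$
This is $\lesssim\eta$ for $q>1$, and $\lesssim\eta\log(e/\eta)\lesssim\eta\lambda$ for $q=1$. The first claim follows.

Proposition 2.4(b), Markov's inequality and (2.3) give $\mathbb E\mu(G)\lesssim\varepsilon^{-p}h_L^{\alpha p}\le\varepsilon$.

Finally, $f_j-f_{j-1}$ belongs to $\mathbb P_k$ on each $R\in U_j$. Equivalence of norms on $\mathbb P_k$ and scaling give
$$\mathbb E\sum_{R\in U_j}\Delta_R^p\lesssim h_j^{-d}\,\mathbb E\|f_j-f_{j-1}\|_{L^p(D)}^p\lesssim h_j^{\alpha p-d}.\tag{3.4}$$
Thus $\mathbb E\Gamma_D\lesssim\sum_jw_j\le1$. ∎

**Lemma 3.2.** Let $\square\in U_\ell$ with $J\le\ell<L$, and set
$$Z_\square:=\big\{x\in\square:|f_L(x)-f_\ell(x)|\ge\max\{\varepsilon,|\hat f^\square(x)|\}\big\}.$$
Then $\mu(Z_\square)\le2^p\varepsilon\,\hat\delta^\square\,\Gamma_\square$ for every realization.

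*Proof.* Let $x\in Z_\square$. We have $f_L-f_\ell=\sum_{j=\ell+1}^L(f_j-f_{j-1})$ and $\sum_jw_j\le1$. So for some $j\in(\ell,L]$, the cell $R\in U_j$ containing $x$ satisfies
$$\Delta_R/w_j\ge\max\{\varepsilon,|\hat f^\square(x)|\}.$$
For each subcell $R\in U_j$ with $\Delta_R/w_j\ge\varepsilon$, let $t_R$ be the element of $\mathcal T$ in $[\Delta_R/w_j,2\Delta_R/w_j)$. We have shown that the sets $\{x\in R:|\hat f^\square(x)|\le t_R\}$ cover $Z_\square$. By (2.5), each has measure at most
$$\hat\delta^\square m_j(t_R)\le2^p\varepsilon\,\hat\delta^\square\,w_jh_j^{d-\alpha p}\Delta_R^p.$$
Summing over $j$ and $R$ proves the claim. ∎

### 3.2 Error Analysis

**Proposition 3.3.** Algorithm 1 satisfies $E(D)\lesssim\varepsilon$.

*Proof.* By Lemma 3.1 and (2.1), the set $\{|f|\le4\varepsilon\}\cup G\cup\bigcup_{\ell\le L}X_\ell$ has expected measure $\lesssim\varepsilon$. Let $x$ be a misclassified point outside this set, lying in an accepted cell $\square\in U_\ell$.

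Suppose first that $\ell\ge J$. By (3.2),
$$|f_L(x)-f_\ell(x)|\ge|f(x)-f_\ell(x)|-\varepsilon>\varepsilon+|\hat f^\square(x)|.$$
Hence $\ell<L$ and $x\in Z_\square$. Accepted cells at these levels have $\hat\delta^\square\le1$. By Lemma 3.2 and (3.3), such points have total measure at most $2^p\varepsilon\Gamma_D$, whose expectation is $\lesssim\varepsilon$.

Suppose now that $\ell<J$. Then (3.2) and (2.6) give $|f(x)-f_\ell(x)|>h_\ell/w_\ell$. Proposition 2.4(a) forces $5(1+J-\ell)^2<C_1$, so $J-\ell\le\sqrt{C_1}$. On each of these boundedly many levels, Markov's inequality gives
$$\mathbb E\mu\{|f-f_\ell|>h_\ell\}\lesssim h_\ell^{(\alpha-1)p}\lesssim h_J^{(\alpha-1)p}\le h_J^{\alpha-1/p}\le\varepsilon.$$
Here we used $(\alpha-1)p-(\alpha-1/p)=(p-1)(\alpha-1-1/p)\ge0$. ∎

### 3.3 Work Analysis

Let $n_\ell$ be the number of cells of $U_\ell$, visited or not, that satisfy (2.6). For $\ell\ge J$, such a cell has *type* $(j,t)$ if the maximum in (2.5) is attained at $(j,R,t)$, with ties broken in a fixed order. Let $n_{\ell,j}$ count those whose type has first entry $j$.

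Define $T_j$ by $m_j(t)=h_j^d(t/T_j)^p$. By (2.3) and $w_j^{-1}\le5(1+L-j)^2$,
$$T_j=h_j^\alpha\,\varepsilon^{-1/p}w_j^{-1-1/p}\lesssim\varepsilon\,2^{(\alpha+1)(L-j)}.\tag{3.5}$$
For a cell of type $(j,t)$ with maximizing subcell $R$, put $S=\{x\in R:|\hat f^\square(x)|\le t\}$. Then
$$h_j^d\ge\mu(S)=\hat\delta^\square m_j(t)>h_j^d(t/T_j)^p,\qquad\text{so}\qquad\varepsilon\le t<T_j.\tag{3.6}$$

**Lemma 3.4.** For $\ell<J$ we have $\mathbb En_\ell\lesssim h_\ell^{1-d}/w_\ell$. For $J\le\ell<j\le L$ and $p>1$,
$$\mathbb En_{\ell,j}\lesssim w_j^{-p-1}\varepsilon^{-p}h_j^{\alpha p-d}.\tag{3.7}$$
For $p=1$, (3.7) holds with an additional factor $\log(1/\varepsilon)$.

*Proof.* Suppose $\ell<J$ and $\square\in U_\ell$ satisfies (2.6). Lipschitz continuity and Proposition 2.4(a) give $|f|\le\xi_\square+Ch_\ell/w_\ell$ throughout $\square$. Thus $\square\subset X_\ell\cup\{|f|\le2Ch_\ell/w_\ell\}$, and
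$$h_\ell^d\,\mathbb En_\ell\lesssim\varepsilon+h_\ell/w_\ell\lesssim h_\ell/w_\ell.$$

Now let $\square\in U_\ell$ have type $(j,t)$. On $S\setminus(Z_\square\cup G)$ we have $|f-f_\ell|\le t+\varepsilon\le2t$. By (3.1),
$$S\subset Z_\square\cup H,\qquad H:=X_\ell\cup G\cup\{|f|\le6t\}.$$
Lemma 3.2 then gives
$$\hat\delta^\square m_j(t)\le2^p\varepsilon\,\hat\delta^\square\Gamma_\square+\mu(\square\cap H).$$
Dividing by $\hat\delta^\square>1$, we obtain
$$m_j(t)\le2^p\varepsilon\,\Gamma_\square+\mu(\square\cap H).\tag{3.8}$$

Sum (3.8) over the cells of $U_\ell$ of type $(j,t)$. By (3.3), Lemma 3.1 and (2.1), their expected number is
$$\lesssim\frac{\varepsilon+t}{m_j(t)}\lesssim\varepsilon^{-1}t^{1-p}w_j^{-p-1}h_j^{\alpha p-d}.$$
For $p>1$ the sum over $t\in\mathcal T$ is geometric. For $p=1$, (3.5) and (3.6) leave only $\mathcal O(\log(1/\varepsilon))$ values of $t$. ∎

When $\alpha p<d$, summing (3.7) over $\ell$ would lose a logarithm. To avoid this we use the Brudnyi–Ganzburg inequality [12]: if $R\subset\mathbb R^d$ is a convex body, $S\subset R$ has positive measure, and $\pi\in\mathbb P_k$, then
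$$\sup_R|\pi|\le\big(4d\,\mu(R)/\mu(S)\big)^k\sup_S|\pi|.\tag{3.9}$$

**Lemma 3.5.** Let $\alpha p<d$ and $p>1$. There is $c>0$ such that, for $J\le\ell<j\le L$,
$$\mathbb En_{\ell,j}\lesssim\varepsilon h_L^{-d}\,2^{-c(L-j)-c(L-\ell)}.$$

*Proof.* Put $u=L-j$, $v=L-\ell$ and $b=(\alpha+1)(pk+1)$. For a cell of type $(j,t)$, (3.9), (3.6) and (3.5) give
$$\|\hat f^\square\|_{L^\infty(R)}\lesssim(T_j/\varepsilon)^{pk}\,T_j\lesssim\varepsilon2^{bu}.$$
Expanding in monomials about a corner of $R$ shows that $\|\hat f^\square\|_{L^\infty(\square)}\lesssim2^{k(j-\ell)}\|\hat f^\square\|_{L^\infty(R)}$. Since $k<\alpha$, it follows that $|\hat f^\square|\le A:=C\varepsilon2^{bu+\alpha v}$ on $\square$, for a constant $C\ge1$. By (3.1),
$$\square\subset X_\ell\cup\{|f|\le4A\}\cup\{|f-f_\ell|>A\}.\tag{3.10}$$
The last set has expected measure $\lesssim h_\ell^{\alpha p}A^{-p}\le h_L^{\alpha p}\varepsilon^{-p}\le\varepsilon$. Therefore
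$$\mathbb En_{\ell,j}\lesssim Ah_\ell^{-d}\lesssim\varepsilon h_L^{-d}\,2^{bu-(d-\alpha)v},$$
and $d-\alpha\ge d-\alpha p>0$.

On the other hand, (3.7), (2.3) and $w_j^{-1}\le5(1+u)^2$ give
$$\mathbb En_{\ell,j}\lesssim\varepsilon h_L^{-d}\,2^{-c_0u},\qquad c_0=(d-\alpha p)/2.$$
Choose $\vartheta\in(0,1)$ with $\vartheta b<(1-\vartheta)c_0$. The geometric mean of the two bounds, with weights $\vartheta$ and $1-\vartheta$, has the required form. ∎

### 3.4 Total Cost Complexity

**Theorem 3.6 (Total cost complexity).** Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,\frac12]$, Algorithm 1 satisfies
$$E(D)\lesssim\varepsilon,\qquad\mathbb E[W]\lesssim\varepsilon^{-1/\beta-\kappa}\,\Lambda(\varepsilon),$$
with $\kappa$ given by (1.3). If $d\ge2$, $p>1$, $q>1$ and $\alpha p\ne d$, then $\Lambda=1$. Otherwise $\Lambda(\varepsilon)$ is a fixed power of $\log(1/\varepsilon)$.

Rescaling $\varepsilon$ by a constant gives $E(D)\le\varepsilon$ at the same order of cost.

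*Proof.* The error bound is Proposition 3.3. Since $M_{\ell+1}\lesssim M_\ell$,
$$\mathbb E[W]\le NM_0+2^dN\sum_{\ell<L}M_{\ell+1}\mathbb En_\ell\lesssim(\lambda/\varepsilon)^{1/\beta}(\Sigma_1+\Sigma_2),$$
where
$$\Sigma_1=w_0^{-1/\beta}+\sum_{\ell<J}w_\ell^{-1/\beta}\mathbb En_\ell,\qquad\Sigma_2=\sum_{J\le\ell<j\le L}w_\ell^{-1/\beta}\mathbb En_{\ell,j}.$$
Lemma 3.4 gives
$$\Sigma_1\lesssim h_J^{1-d}\sum_{i=1}^J(1+i)^{2+2/\beta}2^{-(d-1)i}.$$
The sum is bounded for $d\ge2$ and is polylogarithmic in $1/\varepsilon$ for $d=1$.

The quantity $\varepsilon^{-p}h_j^{\alpha p-d}$ in (3.7) is monotone in $j$. By (2.3), it is at most $h_J^{1-d}$ at $j=J$, and at most $\varepsilon h_L^{-d}$ at $j=L$. Also $L\lesssim\log(1/\varepsilon)$ and $w_j^{-1}\lesssim L^2$. With (2.4), this proves the polylogarithmic version of the theorem in every case.

It remains to remove the logarithms from $\Sigma_2$ when $p>1$ and $\alpha p\ne d$. If $\alpha p>d$, then (3.7) and $w_j^{-1}\le5(1+j-J)^2$ give
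$$\Sigma_2\lesssim h_J^{1-d}\sum_{0\le i<i'}(1+i)^{2/\beta}(1+i')^{2p+2}2^{-(\alpha p-d)i'}\lesssim h_J^{1-d}.$$
If $\alpha p<d$, Lemma 3.5 gives
$$\Sigma_2\lesssim\varepsilon h_L^{-d}\sum_{u,v\ge0}(1+v)^{2/\beta}2^{-c(u+v)}\lesssim\varepsilon h_L^{-d}.$$
Now apply (2.4), recalling that $\lambda=1$ for $q>1$. ∎

**Corollary 3.7 (Smoothness near the level set suffices).** In Assumption 2.1, replace the Sobolev condition on $D$ by the same condition on a relatively open neighbourhood $O\subset D$ of $\mathcal L_0$. Then Theorem 3.6 holds for all sufficiently small $\varepsilon$. The algorithm need not know $O$.

*Proof.* By compactness, $\{|f|\le\delta\}\subset O$ for some $\delta>0$. Call a cell *near* if it is contained in $\{|f|\le\delta\}$, and *far* otherwise.

Subcells of near cells are near, and Proposition 2.4(b) holds on the union of the near cells of each level. Restrict $G$ to the near cells of $U_L$, and restrict the sum defining $\Gamma_D$ to cells with a near parent. The estimates above then apply unchanged to the error on near cells and to the number of refined near cells.

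Outside these restricted quantities, Proposition 2.4(b) was needed only for cells of level $\ell\ge J-\sqrt{C_1}$. For small $\varepsilon$, on a far cell of such a level,
$$|f|\ge\delta/2\qquad\text{and}\qquad|f-f_\ell|\le|f|/4.$$
By (3.2), its misclassified points lie in $X_\ell$. By (3.1), $|f|\le4|\hat f_\ell|$ on the rest of the cell. Hence (3.8) holds for it without $\Gamma_\square$ and $G$, and (3.10) holds without its last set. Far cells therefore satisfy the same error and counting bounds. ∎

## 4 Optimality

We now allow any algorithm that chooses points and budgets sequentially, possibly at random, and stops with a measurable set $\hat A$. Its error is (1.1) with $\hat A$ in place of $\{\hat f\le0\}$. Throughout this section, $K,B,\rho$ exceed constants depending only on $d,\alpha,p$, and $\varepsilon$ is sufficiently small.

We use two estimators that satisfy Assumption 2.2.

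- **(D)** Given a reference function $g_0$, return $g_0(x)$ if $|f(x)-g_0(x)|\le\sigma M^{-\beta}$, and $f(x)$ otherwise. For $\beta=\infty$, always return $f(x)$.
- **(G)** For $\frac12\le\beta<\infty$, return $f(x)+\sigma'M^{-\beta}\zeta$. Here $\zeta$ is a fresh standard Gaussian variable and $\sigma'=\sigma/\|\zeta\|_{L^q}$.

### 4.1 Randomized Algorithms

**Theorem 4.1 (Lower bound).** Suppose an algorithm has error at most $\varepsilon$ for every $f\in\mathcal F(K,B,\rho)$ and every estimator satisfying Assumption 2.2. Then
$$\mathbb E[W]\gtrsim\varepsilon^{-1/\beta-\kappa}$$
for some such function and estimator. For $\frac12\le\beta<\infty$, the statement remains true if (G) is the only estimator considered.

**Lemma 4.2.** Let $Q_1,\dots,Q_n\subset D$ be disjoint open cubes, and let $0\le\phi_i\le1$ be supported in $Q_i$. For $a>0$, set
$$g_\tau=g_0-a\sum_i\tau_i\phi_i,\qquad\tau\in\{0,1\}^n.$$
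Suppose that $0<g_0\le a\phi_i$ on a set $S_i\subset Q_i$ of measure $v$, and that $nv\ge16\varepsilon$. With either (D) or (G), an algorithm with error at most $\varepsilon$ on every $g_\tau$ has $\max_\tau\mathbb E_\tau[W]\gtrsim na^{-1/\beta}$.

*Proof.* We may assume that all expected costs are finite. Let $W_i$ be the budget spent in $Q_i$. Put $\hat\tau_i=1$ if $\mu(\hat A\cap S_i)\ge v/2$, and $\hat\tau_i=0$ otherwise. Each $i$ with $\hat\tau_i\ne\tau_i$ contributes at least $v/2$ to the misclassified volume.

Fix $i$ and $\tau$ with $\tau_i=0$, and obtain $\tau'$ by setting this entry to $1$. Let $M_*=(\sigma/a)^{1/\beta}$ for (D), and $M_*=(\sigma'/(2a))^{1/\beta}$ for (G). Abort the algorithm just before any call that would make $W_i\ge M_*$.

With (D), the aborted run has the same law under $\tau$ and $\tau'$. With (G), the budgets spent in $Q_i$ satisfy $\sum M^{2\beta}\le M_*^{2\beta}$, because $2\beta\ge1$. The chain rule then bounds the Kullback–Leibler divergence of the two laws by $a^2M_*^{2\beta}/(2\sigma'^2)=1/8$. By Pinsker's inequality their total variation distance is at most $1/4$.

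In both cases, comparing the probabilities of $\{\hat\tau_i=0,\ W_i<M_*\}$ gives
$$\mathbb P_\tau(\hat\tau_i=1)+\mathbb P_{\tau'}(\hat\tau_i=0)+\mathbb P_\tau(W_i\ge M_*)\ge\tfrac34.$$
For uniformly random $\tau$, it follows that $\mathbb P(\hat\tau_i\ne\tau_i)+\mathbb P(W_i\ge M_*)\ge3/8$. Summing over $i$ yields
$$\frac{3n}8\le\frac{2\varepsilon}v+\frac{\mathbb E[W]}{M_*}\le\frac n8+\frac{\mathbb E[W]}{M_*}.\qquad∎$$

We also need a scaling estimate. Suppose $g\in C_c^\infty(\mathbb R^d)$ has support of measure $V$, and $\|\partial^\nu g\|_\infty\lesssim ah^{-|\nu|}$ for $|\nu|\le\lceil\alpha\rceil$. Then
$$|g|_{W^{\alpha,p}}\lesssim ah^{-\alpha}V^{1/p}.\tag{4.1}$$
This is immediate for integer $\alpha$. Otherwise, for $|\nu|=\lfloor\alpha\rfloor$, integrate the bound
$$\|\partial^\nu g(\cdot+y)-\partial^\nu g\|_{L^p}^p\lesssim Va^ph^{-|\nu|p}\min\{1,|y|/h\}^p$$
against $|y|^{-d-(\alpha-|\nu|)p}\,dy$.

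*Proof of Theorem 4.1.* Fix a smooth function $\psi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac25,\infty)$, with $\psi'<0$ in between. On a cube $Q_i$ with centre $c_i$ and side $h$, take $\phi_i(x)=\psi(|x-c_i|/h)$. Let $a=C_2\varepsilon$, where $C_2$ is a sufficiently large constant depending on $d$.

*Step 1: a perturbed hyperplane.* Let
$$g_0(x)=x_d-\tfrac12,\qquad h=a^{1/(\alpha-1/p)}.$$
Then $a/h\to0$ as $\varepsilon\to0$. Place $n=\lfloor1/h\rfloor^{d-1}$ disjoint cubes of side $h$ with centres on $\{x_d=\frac12\}$.

Their total volume is at most $h$, so (4.1) gives $|g_\tau|_{W^{\alpha,p}}\lesssim ah^{1/p-\alpha}=1$. For small $\varepsilon$ we have $|\nabla(g_\tau-g_0)|\le\frac12$. Hence $g_\tau$ is $\frac32$-Lipschitz and $\partial_dg_\tau\ge\frac12$, which gives (2.1) with $\rho=4$. Thus $g_\tau\in\mathcal F(K,B,\rho)$.

Writing $x=(x',x_d)$, take
$$S_i=\{x:|x'-c_i'|\le h/8,\ 0<x_d-\tfrac12\le a\}.$$
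On $S_i$ we have $\phi_i=1$. Also $nv\gtrsim a$, so $nv\ge16\varepsilon$ by the choice of $C_2$. Lemma 4.2 gives
$$\max_\tau\mathbb E_\tau[W]\gtrsim\varepsilon^{-\frac1\beta-\frac{d-1}{\alpha-1/p}}.$$
This proves the theorem for $\alpha p\ge d$.

*Step 2: small components near a flat minimum.* Suppose $\alpha p<d$, and let
$$g_0(x)=\frac a2+\sum_{i=1}^dx_i^d,\qquad r=\Big(\frac a{4d}\Big)^{1/d},\qquad h=a^{\frac{p+1}{\alpha p}}.$$
Then $a/h\to0$ and $h/r\to0$. On $[0,r]^d$ we have $a/2\le g_0\le3a/4$ and $|\nabla g_0|\lesssim a/r$. Place $n=\lfloor r/h\rfloor^d$ disjoint cubes of side $h$ there, so that $nh^d$ is comparable to $a$.

The functions $g_\tau$ are uniformly Lipschitz, and (4.1) gives $|g_\tau|_{W^{\alpha,p}}\lesssim1+a^{1+1/p}h^{-\alpha}=2$. We verify (2.1) at each height $s>0$.

If $s>a/8$, then $\{|g_\tau|\le s\}\subset\{g_0\le9s\}\subset[0,(9s)^{1/d}]^d$, which has measure $9s$.

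If $s\le a/8$, then $|g_\tau(x)|\le s$ forces $\tau_i=1$ and $\phi_i(x)\in[\frac38,\frac78]$ for some $i$. On this annulus, the radial derivative of $g_\tau$ about $c_i$ is at least
$$ca/h-Ca/r\ge ca/(2h).$$
In polar coordinates, the annulus therefore contributes measure $\lesssim h^{d-1}\cdot sh/a$. The total is $\lesssim nh^ds/a\lesssim s$. Thus $g_\tau\in\mathcal F(K,B,\rho)$.

Let $S_i$ be the ball of radius $h/4$ about $c_i$. Then $0<g_0\le a=a\phi_i$ on $S_i$, and again $nv\gtrsim a$. Lemma 4.2 gives
$$\max_\tau\mathbb E_\tau[W]\gtrsim a^{1-1/\beta}h^{-d}\gtrsim\varepsilon^{-\frac1\beta-\frac{d(p+1)}{\alpha p}+1}.\qquad∎$$

### 4.2 Deterministic Algorithms

Call an algorithm *deterministic* if it uses no randomness of its own. The estimator may still be random.

**Theorem 4.3.**

(a) If $\alpha p>d$, Theorem 3.6 also holds with $Y=0$.

(b) If $\alpha p\le d$, put $\kappa_{\rm det}=d+p-\alpha p$. For every $\eta>0$, some deterministic algorithm has error at most $\varepsilon$ and expected cost at most $C_\eta\varepsilon^{-1/\beta-\kappa_{\rm det}-\eta}$ under Assumptions 2.1 and 2.2. Every deterministic algorithm with this error guarantee has worst-case cost $\gtrsim\varepsilon^{-1/\beta-\kappa_{\rm det}}$.

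For $\alpha p<d$ we have $\kappa_{\rm det}-\kappa=(d-\alpha p)(\alpha p-p-1)/(\alpha p)>0$, so randomization is necessary for the rate in Theorem 3.6. There is no conflict with (1.2), because in [1, 2] the analogue of Proposition 2.4(b) is an assumption on the approximation operator.

*Proof. Upper bounds.* Choose $p'\ge p$ with $p'+(\alpha-1)p>d$, and put $\alpha'=1+(\alpha-1)p/p'$. Then $\alpha'>1+1/p'$ and $\alpha'p'>d$. Proposition 2.4(a) and (b) imply
$$\mathbb E\|f-f_j\|_{L^{p'}(D)}^{p'}\lesssim h_j^{p'-p+\alpha p}=h_j^{\alpha'p'}.$$
So (3.4) holds with $(\alpha',p')$ in place of $(\alpha,p)$.

Since $f_j\to f$ uniformly, every $\square\in U_\ell$ satisfies
$$\|f-f_\ell\|_{L^\infty(\square)}\le\sum_{j>\ell}\ \max_{R\in U_j,\,R\subset\square}\Delta_R.$$
Minkowski's inequality now gives
$$\Big(\mathbb E\sum_{\square\in U_\ell}\|f-f_\ell\|_{L^\infty(\square)}^{p'}\Big)^{1/p'}\lesssim\sum_{j>\ell}h_j^{\alpha'-d/p'}\lesssim h_\ell^{\alpha'-d/p'}.$$

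Let $f_\ell^0$ be the interpolant with $Y=0$. By (2.2) and polynomial reproduction, $\|f-f_\ell^0\|_{L^\infty(\square)}\lesssim\|f-f_\ell\|_{L^\infty(\square)}$ for every $Y$. Hence $\|f-f^0_\ell\|_{L^{p'}(D)}\lesssim h_\ell^{\alpha'}$, and Proposition 2.4 holds for the fixed nodes with parameters $(\alpha',p')$.

The proof of Theorem 3.6 uses Sobolev smoothness only through that proposition. It uses $k<\alpha$ only in Lemma 3.5, which is not needed when $\alpha'p'>d$. Running Algorithm 1 with $Y=0$, parameters $(\alpha',p')$ and the original degree $k$ therefore gives the cost exponent
$$\frac1\beta+\frac{(d-1)p'}{p'+(\alpha-1)p-1}.$$
Taking $p'=p$ proves (a). As $p'\downarrow\kappa_{\rm det}$ the exponent tends to $1/\beta+\kappa_{\rm det}$, which proves the upper bound in (b).

*Lower bound.* Let $g_0=x_d-\frac12$ and $a=4\varepsilon$. Run the algorithm on $g_0$ with estimator (D), and let $P$ be the set of points called with budget at least $M_*=(\sigma/a)^{1/\beta}$. It suffices to prove $\#P>a^{-\kappa_{\rm det}}$, so suppose otherwise.

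Let $h=C_3a$, and let $\chi$ be the indicator of the $2h$-neighbourhood of $P$, mollified at radius $h$. Then $0\le\chi\le1$, $\chi=1$ on $P$, and $\|\partial^\nu\chi\|_\infty\lesssim h^{-|\nu|}$. Choose $C_3$ so that $a|\nabla\chi|\le\frac12$. The support of $\chi$ has measure
$$V\lesssim a^{d-\kappa_{\rm det}}=a^{(\alpha-1)p}=o(a).$$

Put $g=g_0-a(1-\chi)$. By (4.1), $|g|_{W^{\alpha,p}}\lesssim1$. The Lipschitz bound and (2.1) hold as in Step 1 above, so $g\in\mathcal F(K,B,\rho)$.

We have $g=g_0$ on $P$ and $|g-g_0|\le a$ everywhere. By induction over the calls, the algorithm receives the same answers for $g$ as for $g_0$, and so returns the same set. But $\{g\le0\}$ and $\{g_0\le0\}$ differ on a set of measure at least $a-V>2\varepsilon$. This contradicts the error guarantee. ∎

## 5 Conclusion

The optimal cost exponent for level-set approximation on the Lipschitz–Sobolev class of [2] is $1/\beta+\kappa$. The number of finite moments of the noise does not affect it. For $\alpha p>d$, the spatial exponent is governed by the trace smoothness $\alpha-1/p$. For $\alpha p<d$, the hardest functions have many small components in a nearly flat region, and random nodes give a polynomial gain.

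A logarithmic gap remains between Theorems 3.6 and 4.1 when $\alpha p=d$, $p=1$, $q=1$ or $d=1$. Our results concern the cost of evaluations. We have not optimized the arithmetic needed for the test (2.5), nor tested the algorithm numerically.
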